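# Beating the factor 4 for the preordering problem is subcubically equivalent to Boolean matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed cut yields a 4-approximation for the maximum value preordering problem on $n$ elements in time $O(n^2)$, which is linear in the input size. We prove that, for every fixed $\alpha\in(3,4)$, computing an $\alpha$-approximate preorder is equivalent to Boolean matrix multiplication (BMM) under randomized combinatorial subcubic reductions, already for values in $\{-1,0,1\}$. Under the combinatorial BMM conjecture, the factor 4 is therefore optimal among all combinatorial algorithms with running time $O(n^{3-\delta})$, $\delta>0$. For unrestricted algorithms and polynomially bounded values, we obtain a weaker conditional lower bound from the minimum witness problem. In contrast, we show that the optimal *value* of any instance can be estimated within a factor of $3.4+\varepsilon$ by a randomized algorithm in linear time.

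## 1 Introduction

The accounts of a social network form groups, and these groups form a hierarchy. A preorder, i.e., a reflexive and transitive relation, describes both at once. Irmai, Moeller and Andres (2025) fit preorders to networks with thousands of accounts by means of the following problem.

**Definition 1** (Wakabayashi, 1998). An instance of the *preordering problem* is a set $V$ of $n$ elements with a value $c_{ij}\in\mathbb R$ for each ordered pair of distinct elements. The task is to find a preorder on $V$ whose pairs have maximum total value.

Irmai et al. observe that a directed cut of the pairs with positive value is transitive, and they obtain a 4-approximation in linear time. Their other algorithms have at least cubic worst-case time bounds, and on large networks this difference decides which methods can be run. We ask whether the guarantee can be improved at a comparable cost.

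In this article, we show that every improvement of the factor 4 yields an algorithm for multiplying Boolean matrices.

- **Equivalence.** For every fixed $\varepsilon>0$, BMM reduces subcubically to $(4-\varepsilon)$-approximate preordering with values in $\{-1,0,1\}$ (Theorem 3). Conversely, polylogarithmically many Boolean products suffice for the factor $3+\varepsilon$ (Theorem 1). Both reductions are randomized and combinatorial. Under the combinatorial BMM conjecture, the time that combinatorial algorithms need thus jumps from $n^2$ to $n^{3-o(1)}$ exactly at the factor 4 (Corollary 1).
- **Unrestricted algorithms.** Minimum witnesses of a Boolean product can be computed in time $n^{2+\mu+o(1)}$, where $\mu\ge\frac12$ is defined in Section 2. If a factor below 4 is attained in time $O(n^{1+2\mu-\delta})$ for polynomially bounded integer values, then this bound improves polynomially (Corollary 2). The resulting conditional lower bound is superlinear unless $\mu=\frac12$.
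- **Estimation.** For arbitrary values, a randomized linear-time algorithm estimates the optimal value within a factor of $3.4+\varepsilon$ (Theorem 2).

Hardness of approximation is usually proved by creating a gap in the optimal value. Theorem 2 shows that gaps close to 4 can be detected in linear time, so our reduction has to use the returned preorder itself. A preorder that is better than every directed cut contains many consecutive pairs. By transitivity, these certify that certain submatrices of a given matrix are zero. Repeating this step removes all but a polynomially small fraction of the work of the textbook matrix product.

## 2 Related work

The preordering problem is NP-hard (Wakabayashi, 1998), even for values in $\{-1,1\}$ (Weller et al., 2012). The closest earlier work is that of Irmai et al. (2025). The same use of directed cuts for the maximum transitive subgraph problem is due to Chakraborty et al. (2018). Stein et al. (2026) study partial optimality. Under the Unique Games Conjecture, a random solution has the optimal guarantee for every ordering constraint satisfaction problem (Guruswami et al., 2011). Our result is a counterpart of this phenomenon within polynomial time.

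Transitive closure is equivalent to BMM (Fischer and Meyer, 1971). This alone says nothing about approximation, as an algorithm is free to select pairs whose closure is trivial. Subcubic equivalence is developed by Vassilevska Williams and Williams (2018). Following their usage, which is informal, we call an algorithm *combinatorial* if it avoids algebraic fast matrix multiplication. The *combinatorial BMM conjecture* states that no such algorithm, even a randomized one, multiplies Boolean $n\times n$ matrices in time $O(n^{3-\delta})$ for any $\delta>0$. Abboud et al. (2024) achieve a subpolynomial saving.

Let $\omega(x)$ be the exponent of multiplying an $n\times n^x$ matrix by an $n^x\times n$ matrix. This function is convex (Lotti and Romani, 1983). We write $\omega=\omega(1)$ and define $\mu$ by $\omega(\mu)=1+2\mu$. It is known that $\omega<2.38$ and $\frac12\le\mu<0.53$ (Le Gall and Urrutia, 2018). The *minimum witness problem* asks, for each non-zero entry of a Boolean product, for the least index that contributes to it. Czumaj et al. (2007) solve it in time $n^{2+\mu+o(1)}$. We are not aware of a polynomial improvement over this bound.

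Hardness of approximation within polynomial time has been obtained from gap constructions (Abboud et al., 2017, 2022). Feige and Jozeph (2015) give a conditional separation between estimating an optimal value and finding an approximate solution, for problems designed for that purpose.

Several of our tools adapt known ideas.

- Acyclic digraphs with small directed cuts are studied by Alon et al. (2007). Our argument over many scales is of the kind used by Guruswami et al. (2011).
- Discarding one rectangle and recursing on the rest appears in combinatorial triangle detection (Chan, 2015; Yu, 2015). Sampling witnesses at geometric rates follows Seidel (1995).
- Section 4.1 combines a descent as in Sherman (2013) with threshold rounding as in Aharoni et al. (1996).
- Section 4.2 is a weighted, continuous form of the local simulation of greedy algorithms (Nguyen and Onak, 2008; Yoshida et al., 2009). Its potential function is modeled on the path counting of Dalirrooyfard et al. (2024).

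## 3 Preordering problem

We call the elements of $V$ *nodes* and the ordered pairs of distinct nodes *arcs*. Let $E^+$ and $E^-$ be the sets of arcs with positive and negative value. Put $E=E^+\cup E^-$, $w_e=|c_e|$ and $B=w(E^+)$. We assume $B>0$ and write $\mathrm{OPT}$ for the optimal value. The *dicut* of a node set consists of the arcs that leave it. A random dicut of $E^+$ shows
$$B/4\le \mathrm{OPT}\le B .\tag{1}$$
Irmai et al. (2025) call $\mathrm{OPT}/B$ the *transitivity index*.

An *$\alpha$-approximation algorithm* always returns the $0/1$ matrix of a preorder, and the expected value of this preorder is at least $\mathrm{OPT}/\alpha$. We may assume that the returned value is never negative, since the identity relation has value $0$. Arithmetic on values and draws from uniform and exponential distributions take unit time. Constants in $O(\cdot)$ may depend on the fixed parameters $\varepsilon$ and $\gamma$.

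A *conflict* is a set $t=\{ij,jk,ik\}$ with $ij,jk\in E^+$ and $ik\in E^-$. A *fractional cover* is a vector $y\in[0,1]^E$ with $y(t):=\sum_{e\in t}y_e\ge1$ for every conflict $t$. Let $\tau$ be the minimum of $\sum_e w_ey_e$ over all fractional covers.

**Lemma 1.**

(a) $\mathrm{OPT}\le B-\tau$.

(b) Let $D_1,D_2\subseteq E^+$ and $D_3\subseteq E^-$ be such that every conflict $\{ij,jk,ik\}$ has $ij\in D_1$, $jk\in D_2$ or $ik\in D_3$. With one Boolean product and $O(n^2)$ further steps, one can sample a partial order of expected value at least
$$\tfrac19\big(3B-w(D_1)-w(D_2)-w(D_3)\big).$$

*Proof.* (a) The positive arcs outside a preorder and the negative arcs inside it together meet every conflict. Their total weight is $B$ minus the value of the preorder.

(b) Assign the nodes independently and uniformly to levels $1,2,3$. Select the arcs of $E^+\setminus D_1$ from level 1 to level 2, those of $E^+\setminus D_2$ from level 2 to level 3, and those of $E^+$ from level 1 to level 3. Take the reflexive and transitive closure. It adds only arcs from level 1 to level 3, and every negative arc that it adds lies in $D_3$. Each prescribed pair of levels has probability $\frac19$. ∎

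## 4 Algorithms

### 4.1 A $(3+\varepsilon)$-approximation via Boolean products

**Theorem 1.** For every fixed $\varepsilon>0$, there is a randomized $(3+\varepsilon)$-approximation algorithm that computes $\log^{O(1)}n$ Boolean products of $n\times n$ matrices and otherwise takes time $n^2\log^{O(1)}n$. In particular, it can be run in time $n^{\omega+o(1)}$.

*Proof.* Scale the values so that $B=1$. Fix $\eta\in(0,\frac1{30})$ and put $K=3\ln(n/\eta)/\eta$ and $h=1/\lceil 18K^2/\eta\rceil$. On $[0,1]^E$, consider the convex function
$$\Phi(y)=\sum_e w_ey_e+\frac1K\sum_t z_t(y),\qquad z_t(y)=e^{K(1-y(t))}.$$
To *raise* a vector means to add $\eta$ on every positive arc and truncate at $1$. This costs at most $\eta$, and it increases each $y(t)$ by at least $\eta$ or makes it at least $2$. Let $y'$ be a raised optimal cover. As there are at most $n^3$ conflicts, $\Phi(y')\le\tau+2\eta$.

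*Descent.* We maintain a vector $y$ whose entries are multiples of $h$ and for which $\Phi(y)\le2$, hence $\sum_tz_t(y)\le 2K$. We start with the indicator vector of $E^+$.

The gradient of $\Phi$ is $g_e=w_e-\sum_{t\ni e}z_t(y)$. Group the conflicts through $e$ by the position of $e$ and by the entries of $y$ on the other two arcs. The group sizes are entries of $O(h^{-2})$ integer products of $0/1$ matrices. By Appendix A.2, polylogarithmically many Boolean products estimate all of them with relative error $\eta/(6K)$. This gives a vector $\hat g$ with $\|\hat g-g\|_1\le\eta$. We make the total failure probability over all steps at most $\eta$, and assume for now that no estimate fails.

Put $\sigma_e=-\operatorname{sign}\hat g_e$, unless $y_e+h\sigma_e$ would leave $[0,1]$, in which case put $\sigma_e=0$. Then $\hat g_e\sigma_e\le\hat g_e(y'_e-y_e)$ for every $e$. By convexity,
$$\langle g,\sigma\rangle\le\langle g,y'-y\rangle+2\eta\le\Phi(y')-\Phi(y)+2\eta .$$
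Since $e^x\le1+x+x^2$ for $|x|\le 3Kh\le1$,
$$\Phi(y+h\sigma)\le\Phi(y)+h\langle g,\sigma\rangle+18K^2h^2\le(1-h)\Phi(y)+h(\tau+5\eta).$$
Replace $y$ by $y+h\sigma$. As $\tau\le1$, this preserves $\Phi(y)\le2$.

After $\lceil h^{-1}\ln(2/\eta)\rceil$ steps, we have $\Phi(y)\le\tau+6\eta$. Moreover, $z_t(y)\le2K\le e^{\eta K}$ implies $y(t)\ge1-\eta$. Raising $y$ therefore gives a fractional cover of cost at most $\tau+7\eta$, which we again call $y$.

*Rounding.* Draw $\xi$ uniformly from $[0,\frac23]$ and apply Lemma 1(b) to
$$D_1=\{e\in E^+: y_e>\xi\},\quad D_2=\{e\in E^+: y_e>\tfrac23-\xi\},\quad D_3=\{e\in E^-: y_e\ge\tfrac13\}.$$
The hypothesis of the lemma holds because $y$ is a cover. The expected total weight of the three sets is at most $3\sum_e w_ey_e$. By Lemma 1(a) and (1), the expected value of the partial order is at least
$$(B-\tau-7\eta)/3\ge(1-28\eta)\,\mathrm{OPT}/3 .$$
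The output is a partial order even if an estimate fails. We return it or the identity, whichever is better, so failures cost at most another factor of $1-\eta$. Choosing $\eta$ small proves the theorem. ∎

### 4.2 Linear-time estimation of the optimal value

**Theorem 2.** For every fixed $\varepsilon>0$, a randomized algorithm with running time $O(n^2)$ returns, with probability at least $\frac23$, a number between $\mathrm{OPT}/(\frac{17}5+\varepsilon)$ and $\mathrm{OPT}$.

*Proof.* Fix a small $\eta\in(0,\frac12)$. Put $\Gamma=\eta^{-3}$, $\Delta=2n\Gamma$ and $\lambda_t=\Gamma\min_{e\in t}w_e$. A conflict through an arc $e$ is specified by its third node and one of at most two positions of $e$. We thus have $2n$ *candidates* for $e$, each testable in constant time, among which every conflict through $e$ occurs exactly once.

For a set $F$ of one or two arcs and a time $r\in[0,1]$, define the following procedure. Every call uses fresh randomness.

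> **Free**$(F,r)$. Generate, in increasing order, the points $s$ of a Poisson process of rate $\Delta|F|$ on $[0,r]$. At each point, choose $e\in F$ and a candidate $t$ for $e$ uniformly. If $t$ is a conflict, call Free$(t\setminus\{e\},s)$ with probability $\lambda_t/(\Gamma w_e)$. As soon as such a call returns *true*, return *false*. If no point is left, return *true*.

Times decrease along the recursion. Hence the expected total number of points is at most $\sum_{j\ge 1}(2\Delta)^j/j!$, which is finite.

Let $q_F(r)$ be the probability of *true*. Calls with a given pair $(e,t)$ occur at rate $\lambda_t/w_e$. By Poisson thinning,
$$q_F(r)=\exp\Big(-\sum_{e\in F}\int_0^r h_e\Big),\qquad h_e=\sum_{t\ni e}\frac{\lambda_t}{w_e}\,q_{t\setminus\{e\}} .$$
In particular, $q_F=\prod_{e\in F}q_e$. With $Q_t=\prod_{e\in t}q_e$, we obtain
$$-w_eq_e'=w_eq_eh_e=\sum_{t\ni e}\lambda_tQ_t.\tag{2}$$
One *trial* draws $e\in E^+$ with probability $w_e/B$ and runs Free$(\{e\},1)$.

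*What a trial measures.* Put $\nu_t=\lambda_t\int_0^1Q_t$ and $\nu=\sum_t\nu_t$. By (2),
$$\sum_{t\ni e}\nu_t=w_e(1-q_e(1))\le w_e.\tag{3}$$
Weak duality gives $\nu\le\tau$, so $\mathrm{OPT}\le B-\nu$. Summing (3) over $E^+$ gives $2\nu$, and summing it over $E^-$ gives $\nu$. Thus a trial returns *false* with probability $2\nu/B$.

As $Q_t$ is non-increasing, (3) implies $\lambda_tQ_t(1)\le\nu_t\le\lambda_t/\Gamma$. So every conflict meets $D=\{e: q_e(1)\le\eta\}$. Also by (3),
$$w(D\cap E^+)\le\frac{2\nu}{1-\eta},\qquad w(D\cap E^-)\le\frac{\nu}{1-\eta}.$$
Define $\ell(\nu)=\max\{B/4,\ (3B-5\nu)/9\}$. Apply Lemma 1(b) with $D_1=D_2=D\cap E^+$ and $D_3=D\cap E^-$. Together with (1) and $\nu\le B/2$, this yields
$$\ell(\nu)-\eta B\le\mathrm{OPT}\le B-\nu\le\tfrac{17}5\,\ell(\nu).$$
The last inequality follows by treating $\nu\ge 3B/20$ and $\nu\le 3B/20$ separately.

From $O(\eta^{-2})$ trials we get an estimate $\hat\nu$ with $|\hat\nu-\nu|\le\eta B$, with probability at least $\frac56$. We return $\ell(\hat\nu)-2\eta B$. In that event, this number is at most $\mathrm{OPT}$ and at least $(1-12\eta)\ell(\nu)$.

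*Cost of a trial.* Let $K_F(r)$ be the expected number of points processed by Free$(F,r)$, including those in recursive calls. A point at time $s$ is processed with probability $q_F(s)$, independently of the work that it causes. Hence
$$K_F'=q_F\sum_{e\in F}\kappa_e,\qquad \kappa_e=\Delta+\sum_{t\ni e}\frac{\lambda_t}{w_e}K_{t\setminus\{e\}},$$
and therefore
$$w_eq_e\kappa_e'=\sum_{t\ni e}\lambda_tQ_t\sum_{f\in t\setminus\{e\}}\kappa_f .\tag{4}$$
Consider $\Psi=\sum_t\lambda_tQ_t\sum_{e\in t}\kappa_e$. By (2) and (4),
$$\Psi'=-\sum_t\lambda_tQ_t\sum_{e,f\in t}h_e\kappa_f+\sum_e h_e\,w_eq_e\kappa_e'=-\sum_t\lambda_tQ_t\sum_{e\in t}h_e\kappa_e\le0 .$$
Charging each conflict $\{ij,jk,ik\}$ to $ij$ shows $\sum_t\lambda_t\le\Gamma nB$. Thus $\Psi\le\Psi(0)\le\frac32\Delta^2B$.

The function $\sum_{e\in E^+}w_eq_e\kappa_e$ starts at $\Delta B$. By (4) and $q_e'\le0$, its derivative is at most $2\Psi$. Integrating twice gives
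$$\sum_{e\in E^+}w_eK_{\{e\}}(1)\le(\Delta+3\Delta^2)B .$$
So a trial takes expected time $O(n^2)$. We stop the algorithm after six times the bound on its expected running time, which adds at most $\frac16$ to the failure probability. ∎

## 5 Lower bounds

We reduce from a problem that contains BMM as the case $d=n$.

**Definition 2.** An instance of the *$(n,d)$-intersection problem* consists of subsets $A_1,\dots,A_n$ and $A'_1,\dots,A'_n$ of a $d$-element set $U$, together with a list of at most $nd$ pairs $(i,i')$. The task is to decide, for every listed pair, whether $A_i\cap A'_{i'}\neq\emptyset$.

Testing each pair directly takes time $O(nd^2)$.

**Theorem 3.** For all $\varepsilon,\gamma\in(0,1]$, there is a $\delta>0$ such that the following holds for $\sqrt n\le d\le n$. The $(n,d)$-intersection problem can be solved by a randomized algorithm that calls a $(4-\varepsilon)$-approximation algorithm on $O(\log^3n)$ instances with $O(n^{1+\gamma})$ nodes. Apart from these calls, it uses no matrix multiplication and takes expected time $O(n^{2+3\gamma}+n^{1-\delta}d^2)$. More precisely:

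(a) With instances whose values lie in $\{-|V|^2,0,1\}$, the answer is always correct.

(b) If $d=n$, values in $\{-1,0,1\}$ suffice, and the answer is correct with probability at least $1-1/n$.

Throughout this section, we fix the constants
$$\eta=\varepsilon/128,\qquad q=\lceil6/\eta\rceil,\qquad k=\lceil(17/\eta)^2\rceil .$$
We also fix a digraph of constant size with the following properties. It is constructed in Appendix A.1.

**Lemma 2.** For some $m$, there is an acyclic digraph $H$ with $m$ nodes such that:

1. every node is incident to at most $k$ arcs, and there are at least $(1-\eta)km/2$ arcs;
2. there is at most one directed path from any node to any other;
3. every dicut has at most $(\frac14+\frac3{\sqrt k})km/2$ arcs.

### 5.1 An instance that encodes squares

Let $I$ be a set of *rows*, $J$ a set of *columns*, and $Z\subseteq I\times J$. We are given $R\ge1$ *squares* $I_\rho\times J_\rho\subseteq I\times J$, which may overlap. All have the same side $|I_\rho|=|J_\rho|=s$, a multiple of $q$. A *marked point* is a triple $(\rho,i,j)$ with $(i,j)\in Z\cap(I_\rho\times J_\rho)$. Our aim is to find, in many squares, a subsquare of side $s/q$ without marked points.

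*Balancing.* Put $g=\lceil Rs/|I|\rceil$. Replace each row that occurs in $a$ squares by $\lceil a/g\rceil$ copies with the same entries in $Z$, each used by at most $g$ of these squares. The new number of rows is at most
$$\frac{Rs+(g-1)|I|}{g}\le\frac{2Rs}{g}\le2|I| .$$
Do the same for the columns. For the new sets, which we again call $I$ and $J$,
$$\text{each row lies in at most }\frac{2Rs}{|I|}\text{ squares, and each column in at most }\frac{2Rs}{|J|}.\tag{5}$$

*Parameters.* Put $p=s^2/(|I||J|)$. Choose a multiple $N$ of $R$ with
$$N\ge k^2/p^2\qquad\text{and}\qquad M:=Np/s\ge8/\eta^2,\tag{6}$$
and put $\Lambda=pN^2km/2$.

*Nodes.* Each node $h$ of $H$ becomes a block $V_h$ of $N$ nodes. Each node $v$ is assigned a square $\rho(v)$, such that every square is used $N/R$ times in every block. For every arc $e=hh'$ of $H$, each $u\in V_h$ receives a label $i_e(u)\in I$, and each $v\in V_{h'}$ receives a label $j_e(v)\in J$. All labels are independent and uniform.

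*Values.* The instance depends on a penalty $\Pi\in\{1,|V|^2\}$.

- For an arc $e=hh'$ of $H$, $u\in V_h$ and $v\in V_{h'}$, set $c_{uv}=1$ if $i_e(u)\in I_{\rho(v)}$ and $j_e(v)\in J_{\rho(u)}$. We say that $uv$ runs *along* $e$.
- For consecutive arcs $e=hh'$ and $f=h'h''$ of $H$, $u\in V_h$ and $w\in V_{h''}$, set $c_{uw}=-\Pi$ if $(i_e(u),j_f(w))\in Z$.
- Set all other values to $0$.

By Lemma 2(2), no value is defined twice. The instance can be written down in time $O(N^2)$.

If $uv$ and $vw$ are positive arcs along $e$ and $f$, then $(i_e(u),j_f(w))$ is a point of the square $\rho(v)$. This point is marked if and only if $uw$ is negative.

**Lemma 3.** If there are at most $\eta Rs$ marked points, then $\mathbb E[\mathrm{OPT}]\ge(1-\eta)^2\Lambda$.

*Proof.* Omit every positive arc $uv$ along an arc $e$ for which $i_e(u)$ is the row of a marked point of the square $\rho(v)$. On average, a square has at most $\eta s$ such rows. So the expected number of remaining arcs along each arc of $H$ is at least $(1-\eta)pN^2$.

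The reflexive and transitive closure of the remaining arcs is a partial order, since $H$ is acyclic. Suppose that it contains a negative arc $uw$, defined by the arcs $e$ and $f$. A path from $u$ to $w$ projects to a directed path of $H$, which equals $(e,f)$ by Lemma 2(2). The path thus has the form $u,v,w$, and $(i_e(u),j_f(w))$ is marked in $\rho(v)$. But then $uv$ was omitted, a contradiction. The claim now follows from Lemma 2(1). ∎

Next, we show that all dicuts are small, whatever the structure of the squares. The reason is that a node has a separate label for each incident arc of $H$, and a single bipartition cannot be correlated with many of them.

**Lemma 4.** Let $C$ be the maximum number of positive arcs in a dicut. Then $\mathbb E[C]\le(\frac14+\eta)\Lambda$.

*Proof.* For $e=hh'$, $u\in V_h$ and $v\in V_{h'}$, define
$$X_e(u,v)=\tfrac{|I|}s\,\mathbf 1[i_e(u)\in I_{\rho(v)}],\qquad Y_e(u,v)=\tfrac{|J|}s\,\mathbf 1[j_e(v)\in J_{\rho(u)}].$$
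These variables have expectation $1$ and second moments $|I|/s$ and $|J|/s$. Write $\operatorname{avg}$ for the average over a block. By (5), we have $\operatorname{avg}_vX_e(u,v)\le2$ and $\operatorname{avg}_uY_e(u,v)\le2$.

Let $\chi$ be the indicator function of a node set, and $\bar\chi=1-\chi$. The number of positive arcs in its dicut is
$$pN^2\sum_e\operatorname{avg}_{u,v}\ \chi(u)\,\bar\chi(v)\,\big[\,1+(X_e-1)Y_e+(Y_e-1)\,\big].\tag{7}$$
We bound the contributions of the three terms to the sum over $e$.

*First term.* Select each node $h$ of $H$ independently with probability $\operatorname{avg}_{u\in V_h}\chi(u)$. The contribution is the expected size of the resulting dicut of $H$. It is at most $(\frac14+\frac3{\sqrt k})km/2$.

*Second term.* Put $\theta_e=(X_e-1)Y_e$. Fix $h$ and let $e,e'$ range over the arcs leaving $h$. By the Cauchy–Schwarz inequality in $u$, these arcs contribute at most $\sqrt{\Xi_h}$, where
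$$\Xi_h=\sum_e\operatorname{avg}_u\big(\operatorname{avg}_v|\theta_e(u,v)|\big)^2+\sum_{e\ne e'}\operatorname{avg}_{v,v'}\big|\operatorname{avg}_u\theta_e(u,v)\,\theta_{e'}(u,v')\big| .$$
This bound does not depend on $\chi$.

For the first sum, fix $u$ and condition on $i_e(u)$. The variables $|\theta_e(u,v)|$ are then independent over $v$. Their average has mean at most $3$ and variance at most $3/(Np)\le1$. So its second moment is at most $10$.

For the second sum, fix $v,v'$ and condition on their labels. The products $\theta_e(u,v)\theta_{e'}(u,v')$ are then independent over $u$ and have mean zero. Their unconditional second moments are at most $1/p^2$. By (6), their average has expected absolute value at most $1/(p\sqrt N)\le1/k$.

Hence $\mathbb E[\Xi_h]\le11k$, and $\mathbb E\sum_h\sqrt{\Xi_h}\le m\sqrt{11k}$.

*Third term.* Apply the same argument to $\theta_e=Y_e-1$, grouping the arcs by their heads and exchanging the roles of $u$ and $v$. Here $\operatorname{avg}_u|\theta_e(u,v)|\le3$ always holds. For $e\neq e'$, the products $\theta_e(u,v)\theta_{e'}(u',v)$ are independent over $v$, with mean zero and second moment at most $1/p^2$. We again get a bound independent of $\chi$ with expectation at most $m\sqrt{11k}$.

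Substituting in (7) gives $\mathbb E[C]\le(\frac14+\frac{17}{\sqrt k})\Lambda\le(\frac14+\eta)\Lambda$. ∎

### 5.2 From a preorder to subsquares

Run the $(4-\varepsilon)$-approximation algorithm on the instance, and let $P$ be the set of positive arcs in the returned preorder.

Let $v\in V_h$. For an arc $e$ entering $h$ and a row $i\in I_{\rho(v)}$, the positive arcs $uv$ along $e$ with $i_e(u)=i$ form an *incoming bundle* of $v$. For an arc $f$ leaving $h$ and a column $j\in J_{\rho(v)}$, the positive arcs $vw$ along $f$ with $j_f(w)=j$ form an *outgoing bundle* of $v$. A bundle is *full* if it contains at least $M/q$ arcs of $P$.

We call $v$ *useful* if it has $s/q$ full incoming bundles along one arc $e$ and $s/q$ full outgoing bundles along one arc $f$. For each useful node, we fix such a choice. Its rows and columns form the *subsquare of $v$*, which lies in the square $\rho(v)$.

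**Lemma 5.** If there are at most $\eta Rs$ marked points, then the fraction $\varphi$ of useful nodes satisfies $\mathbb E[\varphi]\ge\eta$.

*Proof.* Conditioned on the labels of $v$, the size of a bundle of $v$ is binomial, with mean at most $2M$ by (5). Call $\max\{0,\text{size}-2M\}$ the *excess* of the bundle. Its expectation is at most the standard deviation, hence at most $\sqrt{2M}$. There are at most $ksmN=2\Lambda/M$ bundles. By (6), the total excess $\Sigma$ satisfies $\mathbb E[\Sigma]\le\eta\Lambda$.

We delete arcs from $P$ as follows, not counting the excess for the moment.

- At a useful node, delete all incoming arcs. These are at most $2ksM$ arcs.
- Any other node has a side, incoming or outgoing, with fewer than $s/q$ full bundles along each arc of $H$. Delete all arcs on that side. These are at most $k(\frac sq\cdot2M+s\cdot\frac Mq)=3ksM/q$ arcs.

Afterwards, no node has both an incoming and an outgoing arc, so the remaining arcs lie in a dicut. Therefore
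$$|P|\le C+(4\varphi+6/q)\Lambda+\Sigma .$$
Lemma 4 gives $\mathbb E|P|\le(\frac14+3\eta+4\,\mathbb E[\varphi])\Lambda$. On the other hand, $|P|$ is at least the returned value. By Lemma 3,
$$\mathbb E|P|\ge\frac{(1-\eta)^2\Lambda}{4-\varepsilon}\ge\Big(\frac14+\frac\varepsilon{16}-\eta\Big)\Lambda=\Big(\frac14+7\eta\Big)\Lambda .$$
Comparing the two bounds proves the claim. ∎

### 5.3 Proof of Theorem 3(a)

Let $\Pi=|V|^2$. The returned preorder has non-negative value, so it contains no negative arc. For every point $(i,j)$ of the subsquare of a useful node $v$, there are arcs $uv,vw\in P$ with $i_e(u)=i$ and $j_f(w)=j$. By transitivity, the preorder contains $uw$, and hence $(i,j)\notin Z$. Thus *the subsquare of a useful node contains no marked point*.

*Rounds.* One round transforms a family of squares of side $s$ as follows.

1. Build the instance and run the approximation algorithm.
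2. For each square $\rho$, draw a uniformly random node $v$ with $\rho(v)=\rho$.
3. Cut the square into $q^2$ squares of side $s/q$. If $v$ is useful, cut so that its subsquare is one of the pieces, and discard that piece.

The copies made for balancing are used only within the round. No marked point is lost.

Let $z$ be an upper bound on the number of marked points, and call $Rs^2$ the *area*. If $z\le\eta Rs$, then Lemma 5 shows that an expected fraction of at least $\eta$ of the squares loses a piece. Otherwise, the area is less than $zs/\eta$. In both cases,
$$\mathbb E[\text{new area}]\le(1-\eta/q^2)\cdot\text{area}+zs/\eta .\tag{8}$$

*Stages.* We solve the intersection problem in stages $\ell=0,\dots,\lceil\log_2d\rceil$. In stage $\ell$, sample $U_\ell\subseteq U$ by keeping each element independently with probability $\pi_\ell=2^{\ell-\lceil\log_2d\rceil}$. Call a listed pair *open* if no common element has been found for it so far. The stage lists, for every open pair, all its common elements in $U_\ell$. In the last stage $U_\ell=U$, so the pairs that remain open are exactly the disjoint ones.

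Consider a pair with $b$ common elements. The expected number of elements listed for it is at most $b\pi_0\le1$ in stage $0$. In a later stage, it is at most
$$b\pi_\ell(1-\pi_\ell/2)^b\le b\pi_\ell\, e^{-b\pi_\ell/2}\le1 .$$
So the number $z$ of items listed in a stage satisfies $\mathbb E[z]\le nd$.

*One stage.* Take rows $1,\dots,n$, columns $U$, and $Z=\{(i,j): j\in A_i\}$. The items to be listed are the points of $Z$ in the $n$ rectangles
$$\{i:(i,i')\text{ is open}\}\times(A'_{i'}\cap U_\ell),\qquad i'=1,\dots,n.$$
Put $r=\lfloor\frac\gamma9\log_qn\rfloor$ and $L=q^r$. Let $s_0$ be the least power of $q$ that is at least $d/L$. Since $L^2\le\sqrt n\le d$, we have $s_0\ge L$.

Cut the rectangles into squares of side $s_0$, padding with $s_0$ additional rows and $s_0$ additional columns that do not meet $Z$. This yields at most $(nL+n)L\le2nL^2$ squares, of total area $O(nd^2)$. Perform $r$ rounds, and then inspect every point of every remaining square. By (8), the expected number of inspected points is
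$$O\big((1-\eta/q^2)^r\,nd^2+\mathbb E[z]\,s_0\big)=O(n^{1-2\delta}d^2)$$
for some $\delta>0$ that depends only on $\varepsilon$ and $\gamma$.

*Size of the instances.* In every round, $|I|=O(n)$, $|J|=O(d)$, $R\le2nL^4$ and $s\ge d/L^2$. Hence
$$1/p=O(nL^4/d),\qquad s/p=O(nL^2),\qquad 1/p^2=O(nL^8),$$
where the last bound uses $d\ge\sqrt n$. So (6) can be met with $N=O(nL^8)=O(n^{1+\gamma})$. There are $O(\log^2n)$ rounds in total, and each takes time $O(n^{2+2\gamma})$ apart from one call. This proves part (a). ∎

### 5.4 Proof of Theorem 3(b)

Let $d=n$ and $\Pi=1$. The returned preorder may now contain negative arcs, so a discarded subsquare may contain marked points. We add a step that makes such a loss unlikely. We may assume that $n$ is large.

In addition to (6), we require $Np/R\ge\ln^2n$. Since now $1/p=O(L^4)$, this is possible with $N=O(nL^8\ln^2n)=O(n^{1+\gamma})$.

Every negative arc $uw$ has a *type* $(i_e(u),j_f(w))\in Z$. Call a type *heavy* if the preorder contains at least $N^2/(|I||J|\sqrt L)$ negative arcs of this type. In each round, before discarding anything, we go through all heavy types $(i,j)$ and all squares with the row $i$, and report the marked points $(\rho,i,j)$ found there.

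*Cost.* The returned value is non-negative, so the preorder has at most $|P|$ negative arcs. As $\mathbb E|P|\le\Lambda$, the expected number of heavy types is $O(s^2\sqrt L)$. After balancing, a row lies in at most $\lceil Rs/n\rceil$ squares. Using $Rs^2=O(n^3)$ and $s=O(n/L)$, the added step takes expected time
$$O\big(N^2+s^2\sqrt L\,(Rs/n+1)\big)=O\big(N^2+n^3/\sqrt L\big).$$

*Probability of a loss.* Fix a marked point $(\rho,i,j)$. Let $u$ and $w$ lie in blocks joined by a directed path $(e,f)$ of $H$. A node $v$ for which $uv$ and $vw$ are positive lies in the middle block of this path and satisfies $j_e(v)\in J_{\rho(u)}$ and $i_f(v)\in I_{\rho(w)}$. The number of nodes of that block with $\rho(v)=\rho$ that satisfy these two conditions is binomial with mean $Np/R$. By the Chernoff bound and a union bound, it is at most $2Np/R$ for all $u,w$, with probability at least $1-1/n$. Assume this event, and suppose that $(i,j)$ is not heavy.

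Count the triples $(u,v,w)$ with $\rho(v)=\rho$ and $uv,vw\in P$ for which $uw$ is a negative arc of type $(i,j)$. By transitivity, $uw$ belongs to the preorder. So there are at most
$$\frac{N^2}{|I||J|\sqrt L}\cdot\frac{2Np}{R}=\frac{2M^2N}{R\sqrt L}$$
such triples. Each useful node $v$ with $\rho(v)=\rho$ whose subsquare contains $(i,j)$ occurs in at least $(M/q)^2$ of them. Hence there are at most $2q^2N/(R\sqrt L)$ such nodes, among the $mN/R$ nodes from which we draw.

A fixed marked point is therefore discarded without being reported with probability at most $2q^2/\sqrt L+1/n$ per round. Over all $r$ rounds, this is less than $\frac12$. We repeat the rounds and the final inspection of each stage $O(\log n)$ times independently. With probability at least $1-n^{-5}$, no stage then misses an item.

The bound on $\mathbb E[z]$ is affected only when an item has been missed. In that event, the area is still $O(n^3)$, so the effect on the expected time is negligible. Decreasing $\delta$ if necessary proves part (b). ∎

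### 5.5 Consequences

Suppose that a $(4-\varepsilon)$-approximation algorithm runs in time $O(n^a)$ with $2\le a<3$. For any $\gamma\in(0,1]$, Theorem 3 then solves the $(n,d)$-intersection problem in expected time
$$O(n^{a+4\gamma}+n^{1-\delta}d^2).\tag{9}$$

**Corollary 1.** For every fixed $\alpha\in(3,4)$, $\alpha$-approximate preordering and BMM are equivalent under randomized combinatorial subcubic reductions. This holds both for arbitrary values and for values in $\{-1,0,1\}$. Under the combinatorial BMM conjecture, no combinatorial algorithm with running time $O(n^{3-\delta})$, $\delta>0$, attains a constant factor below 4.

*Proof.* One direction is Theorem 1. For the other, use Theorem 3(b) and (9) with $a+4\gamma<3$. ∎

The second consequence places no restriction on the type of algorithm.

**Corollary 2.** Suppose that, for some $\varepsilon>0$ and $2\le a<1+2\mu$, there is a $(4-\varepsilon)$-approximation algorithm for values in $\{-n^2,0,1\}$ with running time $O(n^a)$. Then the minimum witness problem can be solved in expected time $O(n^{2+\mu-\delta'})$ for some $\delta'>0$.

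*Proof.* Choose $\gamma$ with $a+4\gamma<1+2\mu$, and let $\delta$ be as in (9). Put
$$\lambda=\tfrac12\min\{\delta,\ 1+2\mu-a-4\gamma\},\qquad d=\lceil n^{\mu+\lambda/2}\rceil .$$
Then $\sqrt n\le d\le n$, and (9) is $O(n^{1-2\lambda}d^2)$.

As in Czumaj et al. (2007), split the middle indices into $O(n/d)$ consecutive groups of size at most $d$, and compute one rectangular product per group. This determines, for every non-zero entry, the first group that contains a witness. By convexity,
$$\omega(\mu+\lambda/2)\le1+2\mu+\sigma\lambda/2,\qquad \sigma=\frac{\omega-1-2\mu}{1-\mu}.$$
Since $\omega<2+\mu$, we have $\sigma<1$. So this step takes time $n^{2+\mu-(1-\sigma)\lambda/2+o(1)}$.

Partition the entries into $O(n/d)$ batches of size at most $nd$, each belonging to one group. For a batch, cut its group into $\lceil n^\lambda\rceil$ consecutive parts of nearly equal size, and solve one intersection problem per part by Theorem 3(a). For each entry, scan the first part that contains a witness. A batch takes expected time $O(n^{1-\lambda}d^2)$. All batches together take expected time $O(n^{2+\mu-\lambda/2})$. ∎

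**Remark.** All results hold also for the partial ordering problem, in which the relation must be antisymmetric. Indeed, the solutions constructed in (1) and in Lemmas 1 and 3 are partial orders, and all other arguments use only transitivity.

## 6 Conclusion

For the preordering problem, every factor strictly between 3 and 4 is subcubically equivalent to Boolean matrix multiplication. Under the combinatorial BMM conjecture, the linear-time algorithm of Irmai et al. (2025) thus has the best guarantee among all truly subcubic combinatorial algorithms. The optimal value, and with it the transitivity index, can nevertheless be estimated within $3.4+\varepsilon$ in randomized linear time. Under the same conjecture, this separates estimation from approximation for combinatorial algorithms on a natural problem.

Two questions remain open. First, for unrestricted algorithms, our conditional lower bound has the exponent $1+2\mu$, whereas our upper bound has the exponent $\omega$. Second, our hard instances contain the value $0$, so the lower bounds do not cover values in $\{-1,1\}$.

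## References

- A. Abboud, K. Bringmann, S. Khoury, O. Zamir. Hardness of approximation in P via short cycle removal: cycle detection, distance oracles, and beyond. STOC, 2022.
- A. Abboud, N. Fischer, Z. Kelley, S. Lovett, R. Meka. New graph decompositions and combinatorial Boolean matrix multiplication algorithms. STOC, 2024.
- A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS, 2017.
- R. Aharoni, R. Holzman, M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. Combinatorica 16, 1996.
- N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, A. Scott. Maximum directed cuts in acyclic digraphs. J. Graph Theory 55, 2007.
- S. Chakraborty, S. Ghosh, N. Jha, S. Roy. Maximal and maximum transitive relation contained in a given binary relation. arXiv:1805.08953, 2018.
- T. M. Chan. Speeding up the Four Russians algorithm by about one more logarithmic factor. SODA, 2015.
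- A. Czumaj, M. Kowaluk, A. Lingas. Faster algorithms for finding lowest common ancestors in directed acyclic graphs. Theoret. Comput. Sci. 380, 2007.
- M. Dalirrooyfard, K. Makarychev, S. Mitrović. Pruned Pivot: correlation clustering algorithm for dynamic, parallel, and local computation models. ICML, 2024.
- U. Feige, S. Jozeph. Separation between estimation and approximation. ITCS, 2015.
- M. J. Fischer, A. R. Meyer. Boolean matrix multiplication and transitive closure. Symposium on Switching and Automata Theory, 1971.
- V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J. Comput. 40, 2011.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
- J. Irmai, M. Moeller, B. Andres. Algorithms for the preordering problem and their application to the task of jointly clustering and ordering the accounts of a social network. arXiv:2502.14536, 2025.
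- F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA, 2018.
- G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci. 23, 1983.
- H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.
- R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. J. Comput. Syst. Sci. 51, 1995.
- J. Sherman. Nearly maximum flows in nearly linear time. FOCS, 2013.
- D. Stein, J. Irmai, B. Andres. Partial optimality in the preordering problem. arXiv:2602.17346, 2026.
- V. Vassilevska Williams, R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. J. ACM 65, 2018.
- Y. Wakabayashi. The complexity of computing medians of relations. Resenhas 3, 1998.
- M. Weller, C. Komusiewicz, R. Niedermeier, J. Uhlmann. On making directed graphs transitive. J. Comput. Syst. Sci. 78, 2012.
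- Y. Yoshida, M. Yamamoto, H. Ito. An improved constant-time approximation algorithm for maximum matchings. STOC, 2009.
- H. Yu. An improved combinatorial algorithm for Boolean matrix multiplication. ICALP, 2015.

## A Appendix

### A.1 Proof of Lemma 2

Put $m_0=1$, $g_i=\lceil4m_{i-1}/\eta\rceil$ and $m_i=2g_im_{i-1}$ for $i=1,\dots,k$, and let $m=m_k$. Partition the nodes $1,\dots,m$ into consecutive *$i$-intervals* of length $m_i$. Each half of an $i$-interval consists of $g_i$ many $(i-1)$-intervals.

For every $i\ge1$ and every $i$-interval, independently choose a uniformly random perfect matching directed from the left half to the right half. These are the arcs of *level* $i$. The resulting digraph is acyclic and has $km/2$ arcs, and each node is incident to $k$ of them.

*Paths.* Call an arc of level $i$ *repeated* if another arc of level $i$ joins the same two $(i-1)$-intervals. For the arc of level $i$ that leaves a given node, this has probability at most $m_{i-1}/g_i\le\eta/4$. With probability at least $\frac34$, at most $\eta km/2$ arcs are repeated. Deleting all repeated arcs then gives property 1.

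For property 2, take two distinct nodes and the smallest $i$ for which they share an $i$-interval. As arcs increase the node number, a path between them stays in this interval and uses only arcs of level at most $i$. It uses exactly one arc of level $i$, which joins the $(i-1)$-intervals of the two nodes. This arc is unique after the deletion. The two remaining parts of the path are unique by induction on $i$.

*Dicuts.* We bound the dicuts before the deletion. Fix a node set $S$. For a uniformly random node, let $f_i$ be the density of $S$ in its $i$-interval, and $f_i'$ the density in its half of that interval. The sequence $f_k,f_k',f_{k-1},f'_{k-1},\dots,f_0$ is a martingale with values in $[0,1]$. Hence
$$\sum_{i=1}^k\mathbb E(f_i'-f_i)^2\le\tfrac14 .$$
If the two halves of an interval have densities $f+\xi$ and $f-\xi$, then the expected fraction of its matching that leaves $S$ is
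$$(f+\xi)(1-f+\xi)\le(\tfrac12+\xi)^2\le\tfrac14+2|\xi| .$$
By the Cauchy–Schwarz inequality, the dicut of $S$ has at most $(\frac14+\frac1{\sqrt k})km/2$ arcs in expectation.

Its size is a sum of independent hypergeometric variables with $km/2$ draws in total. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). So Hoeffding's inequality applies, and the size exceeds its expectation by $\frac2{\sqrt k}\cdot\frac{km}2$ with probability at most $e^{-4m}$. Since $2^me^{-4m}<\frac12$, properties 1 to 3 hold simultaneously with positive probability. ∎

### A.2 Approximate counting by Boolean products

Let $\beta\in(0,1)$. We estimate all entries of the integer product of two $0/1$ matrices of size $n\times n$ with relative error $\beta$. One Boolean product identifies the zero entries.

For each $\lambda\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, keep every middle index independently with probability $1-e^{-\lambda}$ and compute the Boolean product. An entry of value $b$ becomes zero with probability $e^{-\lambda b}$. With $O(\beta^{-2}\log n)$ repetitions per $\lambda$, all these probabilities are estimated with additive error at most $\beta/100$. The failure probability can be made any fixed inverse polynomial in $n$.

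If $b\ge1$, some $\lambda$ satisfies $\lambda b\in(\frac12,1]$, and the estimate $\hat p$ for this $\lambda$ lies in $[\frac13,\frac23]$. For any $\lambda$ whose estimate lies in this interval, $\lambda^{-1}\ln(1/\hat p)$ differs from $b$ by at most $\beta b$. In total, we use $O(\beta^{-2}\log^2n)$ Boolean products.
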